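\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\set}{\mathcal}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}
\title{Best Constants in Samson's Inequality\\ for Simultaneous Couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Samson's inequality bounds the two-sided Marton cost of an optimal coupling of two
probability measures by twice their relative entropy, and Sason and Verd\'u showed
that the factor $2$ is optimal. We prove that this inequality cannot be strengthened
so that one coupling serves all probability measures at once, and we find the exact
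loss. The best constant that is valid on every finite alphabet is
$1+\omega^2=2.4392\ldots$, where $\omega\tanh\omega=1$; on $n$ letters it is
$1+\omega^2-\Theta(n^{-2})$. We also determine all admissible weightings of the two
sides of the cost, and the best alphabet-free constants against Marton's divergence
and the total variation distance. The alphabet-free constants are attained for
dominated families on Polish spaces, and on finite alphabets the relative entropy
bound extends to product reference measures in any dimension.
\end{abstract}

\section{Basic Definitions}

All probability measures on the Polish space $\set{A}$ are assumed to have densities
with respect to a fixed $\sigma$-finite measure $\mu$, which is the counting measure
when $\set{A}$ is finite. The densities of $P,Q$ are $p,q$, and integrals extend over
$\{p+q>0\}$. Logarithms are natural, $x^\pm=\max\{\pm x,0\}$, and
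$x\vee y=\max\{x,y\}$. For convex $f$ and $P\ll Q$, let
$D_f(P\|Q)=\int qf(p/q)\dd\mu$. The relative entropy $D(P\|Q)$ and $\chi^2(P\|Q)$
correspond to $t\log t+1-t$ and $(t-1)^2$, and both are infinite unless $P\ll Q$.
We write
\[
|P-Q|=\int|p-q|\dd\mu,\qquad \delta=\tfrac12|P-Q|.
\]

\begin{definition}
\emph{Marton's divergence} $d_2^2(P,Q)$ is the least value of
$\E\bigl[\prob^2[X\ne Y\,|\,Y]\bigr]$ among couplings of $X\sim P$ and $Y\sim Q$.
By \cite{Marton},
\begin{align}\label{eq:d2}
d_2^2(P,Q)=\int_{p<q}\frac{(q-p)^2}{q}\dd\mu,\qquad
S(P,Q)\triangleq d_2^2(P,Q)+d_2^2(Q,P)=\int\frac{(p-q)^2}{p\vee q}\dd\mu .
\end{align}
\end{definition}

A maximal coupling of $P$ and $Q$ attains both terms of $S$. Samson
\cite[Lemma~2]{Samson} proved that
\begin{align}\label{eq:samson}
S(P,Q)\le 2D(P\|Q).
\end{align}
Sason and Verd\'u \cite[Sections~II-C and II-D]{SV} (see \cite{SVfull} for the proofs)
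showed that $2$ is optimal in \eqref{eq:samson}, and that the suprema of
$d_2^2(P,Q)/|P-Q|$ and $S(P,Q)/|P-Q|$ are $\frac12$ and $1$. In these results the
coupling is chosen after the pair. Our subject is the stronger statement in which it
is chosen first.

\begin{definition}
A \emph{simultaneous coupling} is a family of jointly distributed random variables
$X_P\sim P$, one for every $P$. Its one-sided and two-sided \emph{Marton costs} are
\[
M(P,Q)=\E\bigl[\prob^2[X_P\ne X_Q\,|\,X_Q]\bigr],\qquad
\bar M(P,Q)=M(P,Q)+M(Q,P).
\]
An inequality for these costs \emph{holds simultaneously} if, on every finite
alphabet, some simultaneous coupling satisfies it for all $P$ and $Q$.
\end{definition}

Let $\omega=1.19967\ldots$ be the positive root of $\omega\tanh\omega=1$. The last two
columns of the following table list the best constants $C$ found in this paper.
\begin{center}
\renewcommand{\arraystretch}{1.3}
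\begin{tabular}{lccc}
\hline
Inequality & Pair by pair & Simultaneously & Theorem\\
\hline
$\bar M(P,Q)\le C\,D(P\|Q)$ & $2$ & $1+\omega^2$ & \ref{thm:samson}\\
$M(P,Q)\le C\,d_2^2(P,Q)$ & $1$ & $\omega^2$ & \ref{thm:marton}\\
$\bar M(P,Q)\le C\,S(P,Q)$ & $1$ & $(1+\omega^2)/2$ & \ref{thm:marton}\\
$M(P,Q)\le C\,|P-Q|$ & $1/2$ & $9/16$ & \ref{thm:tv}\\
$\bar M(P,Q)\le C\,|P-Q|$ & $1$ & $9/8$ & \ref{thm:tv}\\
\hline
\end{tabular}
\end{center}

Simultaneous couplings are also known as correlated sampling strategies. They can
achieve $\prob[X_P\ne X_Q]\le2\delta/(1+\delta)$ \cite{KT,Hol,AS}, and no better
function of $\delta$ works on all alphabets \cite{BGH}. Li and Anantharam \cite{LA}
studied general costs of the form $\E[c(X_P,X_Q)]$. The coupling that we use for the
upper bounds is known, and Moulton and Jiang \cite{MJ} showed that its agreement
probabilities are Pareto optimal. These works concern costs that are linear in the
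joint law. We know of no earlier treatment of Marton's cost in this setting.

\begin{remark}
The standard guarantee $\prob[X_P=X_Q=a]\ge\min\{p(a),q(a)\}/(1+\delta)$ (see
\cite[Section~2]{AS}) gives $M\le d_2^2+3\delta^2$. Combined with \eqref{eq:samson}
and Pinsker's inequality, earlier results therefore place the first constant of the
table in $[2,5]$. Since $\delta^2\le d_2^2$, they place the second in $[1,4]$.
\end{remark}

\begin{definition}\label{def:AB}
For a bounded random variable $W$ with zero mean, and an independent copy $W'$, let
\[
A=\E[(W-W')^+\,|\,W],\qquad B=\E[(W'-W)^+\,|\,W].
\]
Thus $A-B=W$ and $A+B=\E[\,|W-W'|\mid W]$.
\end{definition}

\section{Local Behavior of Simultaneous Couplings}

This section provides the lower bounds. Three measures on three letters already rule
out the constant $2$.

\begin{example}
For $i\in\{1,2,3\}$ and small $\delta>0$, let $P_i$ put mass $(1-2\delta)/3$ on $i$ and
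$(1+\delta)/3$ on each of the other two letters. The three samples all agree with
probability at most $1-2\delta$, and otherwise at least two pairs disagree. Hence some
pair, say $(P_1,P_2)$, disagrees with probability at least $4\delta/3$. The nonnegative
numbers $\xi_a=\min\{P_1(a),P_2(a)\}-\prob[X_{P_1}=X_{P_2}=a]$ then have sum at least
$\delta/3$, so
\[
\tfrac{1+\delta}{3}\,\bar M(P_1,P_2)\ge(\delta+\xi_1)^2+(\delta+\xi_2)^2+2\xi_3^2
\ge\tfrac{16}{9}\delta^2+\tfrac43\delta(\xi_1+\xi_2+\xi_3)\ge\tfrac{20}{9}\delta^2 .
\]
As $D(P_1\|P_2)=3\delta^2+o(\delta^2)$, the constant is at least $20/9$.
\end{example}

\subsection{Triangles with Three Colors}

Call $(x,y,z)$ an \emph{aligned triple} in $\Reals^n$ if $z-x$ equals $2(y-x)$ or
$3(y-x)$. Given a coloring of points, the triple is \emph{broken} if the color of $y$
differs from the colors of both $x$ and $z$.

\begin{lemma}\label{lem:color}
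For any $z_1,z_2,z_3\in\Reals^n$ there is a finite list of aligned triples such that
every coloring that gives $z_1,z_2,z_3$ three distinct colors breaks a triple in the
list.
\end{lemma}

\begin{IEEEproof}
For $\{i,j,k\}=\{1,2,3\}$ put $z_{ij}=2z_i-z_j$, $y_k=z_i+z_j-z_k$ and
$g=(z_1+z_2+z_3)/3$. The list consists of all triples of the four types
\[
(z_j,z_i,z_{ij}),\qquad(z_{ik},y_k,z_{jk}),\qquad(y_i,z_k,y_j),\qquad(z_k,g,y_k).
\]
Suppose that $z_i$ has color $i$ and that no triple is broken. By the first type,
$z_{ij}$ has color $i$. By the second, the color $\pi(k)$ of $y_k$ lies in
$\{1,2,3\}\setminus\{k\}$. By the third, $\pi$ is onto, so it is a $3$-cycle. By the
fourth, the color of $g$ belongs to $\{k,\pi(k)\}$ for every $k$. These three sets have
no common element, a contradiction.
\end{IEEEproof}

\subsection{Basic Tool}

The next theorem turns any simultaneous bound into an inequality for real random
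variables. No regularity or symmetry of the coupling is assumed.

\begin{theorem}\label{thm:tool}
Let $n\ge2$ and $c_1,c_2,k_-,k_+\ge0$, and let $f$ be convex with
\[
f(t)=k_-\bigl((t-1)^-\bigr)^2+k_+\bigl((t-1)^+\bigr)^2+o\bigl((t-1)^2\bigr),
\qquad t\to1.
\]
Suppose that a simultaneous coupling on $\{1,\dots,n\}$ satisfies
\begin{align}\label{eq:hyp}
c_1M(P,Q)+c_2M(Q,P)\le D_f(P\|Q)
\end{align}
for all $P,Q$ in a neighborhood of the equiprobable distribution. If $W$ is a
uniformly chosen coordinate of a vector $w\in\Reals^n$ with zero sum, then
\begin{align}\label{eq:nec}
c_1\E[B^2]+c_2\E[A^2]\le k_-\E[(W^-)^2]+k_+\E[(W^+)^2].
\end{align}
If such a coupling exists for every $n$, then \eqref{eq:nec} holds for every bounded
$W$ with zero mean.
\end{theorem}

\begin{IEEEproof}
We may assume that $c_1+c_2>0$ and, by continuity and homogeneity, that $w$ has integer
coordinates.

\emph{Step 1: averaging.} Replace $X_P$ by $\pi^{-1}(X_{\pi P})$, where $\pi$ is an
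independent uniform permutation of the letters. For fixed marginals, $M$ is convex in
the joint law, so \eqref{eq:hyp} is preserved in a smaller neighborhood. The coupling is
now invariant under relabeling.

Let $P_\theta(i)=e^{\theta_i}/\sum_je^{\theta_j}$ and $X_\theta=X_{P_\theta}$, and fix a
small $\eta>0$. By Jensen's inequality, $\prob^2[X_P\ne X_Q]$ is at most each of
$M(P,Q)$ and $M(Q,P)$. Hence \eqref{eq:hyp} gives a constant $K$ with
\begin{align}\label{eq:lip}
\prob[X_\theta\ne X_{\theta'}]\le K\|\theta-\theta'\|,\qquad
\theta,\theta'\in[-2\eta,2\eta]^n .
\end{align}
In particular, finite-dimensional laws depend continuously on the parameters and can
be averaged over them. Draw $T$ uniformly from $[-\eta,\eta]^n$ and, given $T$, let
$(Y_z)$ have the joint law of $(X_{T+\eps z})$. Only finitely many fixed points $z$
will be used, and $\eps\to0$ along the powers of $\frac12$.

Consider an event, defined by finitely many $Y_z$, that forces two of them to differ.
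Translating all of its indices by a fixed vector changes its probability by
$O(\eps^2)$. Indeed, its conditional probability given $T$ is $O(\eps)$ by
\eqref{eq:lip}, and the translation changes the cube by a set of volume $O(\eps)$. We
use this fact in Steps 2 and 3.

\emph{Step 2: three distinct values are rare.} Fix $v\in\Reals^n$ and let
$F(\eps)=\prob[Y_0\ne Y_v]$. The union bound gives $F(2\eps)\le2F(\eps)+O(\eps^2)$. The
bounded sequence $F(\eps)/\eps$ is therefore nondecreasing up to summable errors, and it
converges. Let $J$ count the changes of value along $Y_x,Y_{x+v},\dots,Y_{x+4v}$. Since
$1\{J\ge2\}\le J-1\{Y_x\ne Y_{x+4v}\}$,
\[
\prob[J\ge2]\le4F(\eps)-F(4\eps)+O(\eps^2)=o(\eps).
\]
Thus the coloring $z\mapsto Y_z$ breaks any fixed aligned triple with probability
$o(\eps)$. By Lemma~\ref{lem:color}, for any fixed $z_1,z_2,z_3$,
\begin{align}\label{eq:rare}
\prob[Y_{z_1},Y_{z_2},Y_{z_3}\text{ are distinct}]=o(\eps).
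\end{align}

\emph{Step 3: the net flow between two letters.} For $i\ne j$ let
\[
g_{ij}(a,b)=1\{a=i,\,b=j\}-1\{a=j,\,b=i\},\qquad \Phi_{ij}(z)=\E[g_{ij}(Y_0,Y_z)].
\]
The identity $g_{ij}(a,c)=g_{ij}(a,b)+g_{ij}(b,c)$ holds unless $a,b,c$ are distinct.
So \eqref{eq:rare} gives $\Phi_{ij}(z+z')=\Phi_{ij}(z)+\Phi_{ij}(z')+o(\eps)$, and
consequently
\[
\Phi_{ij}(w)=\sum_lw_l\,\Phi_{ij}(e_l)+o(\eps),
\]
where $e_1,\dots,e_n$ is the standard basis. Invariance under the transposition of $i$
and $j$, together with $\Phi_{ji}=-\Phi_{ij}$, shows that $\Phi_{ij}(e_l)=0$ for
$l\notin\{i,j\}$ and that $\Phi_{ij}(e_i)=-\Phi_{ij}(e_j)$. By invariance again,
$\Phi_{ij}(e_j)$ is the same for all $i\ne j$. The marginals determine this common value:
\[
\sum_{i:\,i\ne j}\Phi_{ij}(e_j)=\prob[Y_{e_j}=j]-\prob[Y_0=j]=(n-1)\gamma\eps+O(\eps^2),
\]
where $\gamma=\E[P_T(1)P_T(2)]$. Hence $\Phi_{ij}(w)=\gamma\eps(w_j-w_i)+o(\eps)$, and
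\begin{align}\label{eq:flow}
\prob[Y_0=i,\,Y_w=j]\ge\gamma\eps(w_j-w_i)^+-o(\eps).
\end{align}

\emph{Step 4: the costs.} Take $P=P_{T+\eps w}$ and $Q=P_T$. By the Cauchy--Schwarz
inequality and \eqref{eq:flow},
\[
\E[M(P,Q)]\ge\sum_i\frac{\prob^2[Y_0=i,\,Y_w\ne i]}{\prob[Y_0=i]}
\ge n\gamma^2\eps^2\sum_i\Bigl(\sum_j(w_j-w_i)^+\Bigr)^2-o(\eps^2)
=n^4\gamma^2\eps^2\,\E[B^2]-o(\eps^2).
\]
Since $\prob[Y_w=j]\to1/n$, the same argument gives
$\E[M(Q,P)]\ge n^4\gamma^2\eps^2\,\E[A^2]-o(\eps^2)$. On the other hand, uniformly in
$T$,
\[
P(i)/Q(i)=1+\eps\Bigl(w_i-\sum_jQ(j)w_j\Bigr)+O(\eps^2).
\]
Average \eqref{eq:hyp} over $T$, divide by $\eps^2$, and let first $\eps\to0$ and then
$\eta\to0$. As $P_T$ tends to the equiprobable distribution and $n^2\gamma\to1$, we
obtain \eqref{eq:nec}.

For the last assertion, replace the quantile function of $W$ by its averages over $n$
equal intervals. These converge in $L^2(0,1)$, and both sides of \eqref{eq:nec} are
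continuous in that norm.
\end{IEEEproof}

\begin{remark}
Step 3 bounds an unsigned quantity by a signed one whose value is forced. This is in
the spirit of the paired calibrations used by Lawlor and Morgan \cite{LM} for minimal
partitions of a simplex. Their results are not needed here.
\end{remark}

\section{A Sharp Variance Inequality}

We now solve the extremal problem posed by \eqref{eq:nec} when $k_-=k_+$.

\begin{definition}
Let $\Gamma$ consist of $(1,0)$, $(0,1)$ and the points
\begin{align}\label{eq:curve}
\bigl(\tanh u\,\tanh(u+v),\ \tanh v\,\tanh(u+v)\bigr),\qquad
u,v>0,\quad u+v=\coth u+\coth v .
\end{align}
Let $\set{R}=\{\tau c: 0\le\tau\le1,\ c\in\Gamma\}$.
\end{definition}

The map $u\mapsto u-\coth u$ is an increasing bijection from $(0,\infty)$ onto $\Reals$.
So, as $u$ increases from $0$ to $\infty$, $v$ decreases continuously from $\infty$ to
$0$. The curve \eqref{eq:curve} therefore runs from $(0,1)$ to $(1,0)$, and every ray
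from the origin in the closed positive quadrant meets $\Gamma$ exactly once. The choice
$u=v=\omega$ gives the point $(1/\Lambda,1/\Lambda)$, where
\[
\Lambda\triangleq\tfrac12(1+\omega^2).
\]

\begin{theorem}\label{thm:var}
Let $c_1,c_2\ge0$. The inequality
\begin{align}\label{eq:var}
c_1\E[B^2]+c_2\E[A^2]\le\E[W^2]
\end{align}
holds for all bounded $W$ with zero mean if and only if $(c_1,c_2)\in\set{R}$. For
$c_1=c_2=1/\Lambda$, equality is attained by a nonzero bounded symmetric random
variable $W_\star$.
\end{theorem}

\begin{IEEEproof}
Realize $W$ as a nondecreasing function on $(0,1)$, and put $h(s)=-\int_0^sW$. This is
a one-to-one correspondence with the concave Lipschitz functions $h$ that vanish at $0$
and $1$. Almost everywhere,
\[
W=-h',\qquad A=h-sh',\qquad B=h+(1-s)h' .
\]
Integration by parts gives $\E[A^2]=\int_0^1(2h^2+s^2h'^2)\dd s$ and
$\E[B^2]=\int_0^1(2h^2+(1-s)^2h'^2)\dd s$. With $c=c_1+c_2$ and
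$\rho(s)=1-c_1(1-s)^2-c_2s^2$, the right side of \eqref{eq:var} minus its left side is
thus $\int_0^1(\rho h'^2-2ch^2)\dd s$.

Let $(c_1,c_2)$ be given by \eqref{eq:curve}. Put $x_1=\tanh u$, $x_2=\tanh v$,
$\ell=x_1+x_2$, and $x=\ell s-x_1\in[-x_1,x_2]$. From $\tanh(u+v)=\ell/(1+x_1x_2)$ we get
\[
c=\frac{\ell^2}{1+x_1x_2},\qquad \rho=\frac{1-x^2}{1+x_1x_2}.
\]
Define
\[
\varphi(s)=1+bx-x\artanh x,\qquad b=\coth u-u=v-\coth v .
\]
The two expressions for $b$ give $\varphi(0)=0$ and $\varphi(1)=0$. Differentiating with
respect to $s$,
\[
\varphi''=-\frac{2\ell^2}{(1-x^2)^2},\qquad(\rho\varphi')'=-2c\varphi .
\]
So $\varphi$ is smooth and strictly concave on $[0,1]$, and positive except for simple
zeros at the endpoints. The differential equation yields
\[
\rho h'^2-2ch^2=\rho\Bigl(h'-\frac{\varphi'}{\varphi}h\Bigr)^2
+\Bigl(\rho\,\frac{\varphi'}{\varphi}\,h^2\Bigr)' .
\]
For every Lipschitz $h$ with $h(0)=h(1)=0$, concave or not, $h^2/\varphi$ tends to zero
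at both endpoints. Therefore
\begin{align}\label{eq:picone}
\int_0^1(\rho h'^2-2ch^2)\dd s=\int_0^1\rho\Bigl(h'-\frac{\varphi'}{\varphi}h\Bigr)^2\dd s\ge0 .
\end{align}
This proves \eqref{eq:var} on the curve \eqref{eq:curve} and, by taking limits and
scaling down, on all of $\set{R}$.

Equality holds for $h=\varphi$, so no point beyond \eqref{eq:curve} on the same ray is
admissible. For the two axes, let $W$ take two values, the smaller with probability
$\tau$. Then $\E[B^2]=(1-\tau)\E[W^2]$, which forces $c_1\le1$; likewise $c_2\le1$.
Finally, if $u=v=\omega$, then $b=0$ and $\varphi(s)=\varphi(1-s)$, so
$W_\star=-\varphi'$ has a symmetric law.
\end{IEEEproof}

We record the case $u=v=\omega$ of \eqref{eq:picone} for later use. With
$x=(2s-1)/\omega$ and $\varphi=1-x\artanh x\le1$,
\begin{align}
\Lambda\E[W^2]-\E[A^2+B^2]=\set{E}(h)
&\triangleq\int_0^1\Bigl(\tfrac{\omega^2}{2}(1-x^2)h'^2-4h^2\Bigr)\dd s\label{eq:E1}\\
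&=\tfrac{\omega^2}{2}\int_0^1(1-x^2)\Bigl(h'-\frac{\varphi'}{\varphi}h\Bigr)^2\dd s.\label{eq:E2}
\end{align}

\begin{remark}
In the variable $x$, the function $\varphi$ solves Legendre's equation of degree one.
The completion of the square in \eqref{eq:picone} is the classical device of Jacobi and
Picone.
\end{remark}

\section{Best Constants}

\subsection{Basic Tool}

All upper bounds are attained by the \emph{Poisson coupling} \cite{LEG,LA}. Let
$\{(V_i,T_i)\}$ be a Poisson process on $\set{A}\times(0,\infty)$ whose intensity is the
product of $\mu$ and Lebesgue measure. Let $X_P$ be the $V_i$ that minimizes
$T_i/p(V_i)$; then $X_P\sim P$. On a finite alphabet this is the exponential race, or
Gumbel-max coupling, of \cite{AS,MJ,DMS}. Given $P$ and $Q$, put
\[
N(a)=\int\bigl(q(a)p(a')\vee p(a)q(a')\bigr)\dd\mu(a'),\qquad
H(t)=\int(p\vee tq)\dd\mu .
\]
Then $N=qH(p/q)$ wherever $q>0$. Also $H\ge1$, $H(1)=1+\delta$, and
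\begin{align}\label{eq:N}
p\vee q\le N\le(1+\delta)(p\vee q).
\end{align}
We recall the known computation of the agreement probability \cite{AS,LA,MJ}. A point
$(a,t)$ with $p(a)q(a)>0$ is selected by both $P$ and $Q$ when a region of intensity
$tN(a)/(p(a)q(a))$ contains no other point. Integrating over $t$ by Mecke's formula, the
probability that both select the same point, located in a set $E$, is
$\int_Epq/N\dd\mu$. Hence
\begin{align}\label{eq:race}
M(P,Q)\le\int q\Bigl(1-\frac pN\Bigr)^2\dd\mu,\qquad
M(Q,P)\le\int p\Bigl(1-\frac qN\Bigr)^2\dd\mu .
\end{align}
Although \eqref{eq:var} arose from infinitesimally close pairs, it controls
\eqref{eq:race} for every pair.

\begin{lemma}\label{lem:global}
Let $(c_1,c_2)\in\set{R}$, $\lambda\in(0,1)$ and $p_\lambda=\lambda p+(1-\lambda)q$. The
Poisson coupling satisfies
\[
c_1M(P,Q)+c_2M(Q,P)\le L_\lambda\triangleq\int\frac{(p-q)^2}{p_\lambda}\dd\mu .
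\]
\end{lemma}

\begin{IEEEproof}
Under the density $p_\lambda$, the function $W=(p-q)/p_\lambda$ is bounded, has zero
mean, and satisfies $\E[W^2]=L_\lambda$. Moreover,
\[
p_\lambda(a)\,p_\lambda(a')\bigl(W(a')-W(a)\bigr)=q(a)p(a')-p(a)q(a').
\]
Integrating the positive and negative parts over $a'$ gives $B=(N-p)/p_\lambda$ and
$A=(N-q)/p_\lambda$. By \eqref{eq:N}, both $q/N^2$ and $p/N^2$ are at most
$1/p_\lambda$. So \eqref{eq:race} yields $M(P,Q)\le\E[B^2]$ and $M(Q,P)\le\E[A^2]$, and
Theorem~\ref{thm:var} applies.
\end{IEEEproof}

\subsection{Simultaneous Samson's Inequality}

\begin{theorem}\label{thm:samson}
Let $c_1,c_2\ge0$. The inequality
\begin{align}\label{eq:main}
c_1M(P,Q)+c_2M(Q,P)\le2D(P\|Q)
\end{align}
holds simultaneously if and only if $(c_1,c_2)\in\set{R}$. In that case the Poisson
coupling satisfies it on every $(\set{A},\mu)$. In particular,
\[
\bar M(P,Q)\le(1+\omega^2)\,D(P\|Q)
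\]
holds simultaneously, and it fails to do so with any smaller constant. The same
characterization applies when the right side of \eqref{eq:main} is $\chi^2(P\|Q)$ or
$4\int(\sqrt p-\sqrt q)^2\dd\mu$.
\end{theorem}

\begin{IEEEproof}
Each of the three right sides is an $f$-divergence with $f(t)\sim(t-1)^2$ at $t=1$.
Necessity thus follows from Theorem~\ref{thm:tool}, with $k_-=k_+=1$, and
Theorem~\ref{thm:var}. For $P\ll Q$, Taylor's formula gives
\begin{align}\label{eq:taylor}
2D(P\|Q)=\int_0^12(1-\lambda)L_\lambda\dd\lambda .
\end{align}
Also $L_\lambda\le\chi^2(P\|Q)/(1-\lambda)$ and
$L_{1/2}\le4\int(\sqrt p-\sqrt q)^2\dd\mu$. Each right side is therefore at least
$\inf_\lambda L_\lambda$, and Lemma~\ref{lem:global} gives sufficiency.
\end{IEEEproof}

\begin{remark}
Pair by pair, \eqref{eq:samson} permits all weights in $[0,1]^2$. The region $\set{R}$
meets the line $c_1=1$ only at $(1,0)$. So the one-sided bound $M(P,Q)\le2D(P\|Q)$ holds
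simultaneously, but no positive multiple of $M(Q,P)$ can be added to its left side.
\end{remark}

\begin{remark}
Bounded relative information, which improves many constants in \cite[Section~III]{SV},
does not help here. Theorem~\ref{thm:tool} uses only pairs near the equiprobable
distribution. The region therefore remains $\set{R}$ if \eqref{eq:main} is required only
when $\beta\le p/q\le\beta^{-1}$, for any fixed $\beta\in(0,1)$.
\end{remark}

\subsection{Ratio to Marton's Divergence}

Next we compare one coupling with the optimal coupling of each pair. For the
probability of disagreement, the best alphabet-free ratio is $2$ \cite{AS,BGH}. For
Marton's $d_2$ it is $\omega$.

\begin{theorem}\label{thm:marton}
On every $(\set{A},\mu)$, the Poisson coupling satisfies
\begin{align}
M(P,Q)&\le\omega^2\,d_2^2(P,Q),\label{eq:one}\\
\bar M(P,Q)&\le\tfrac12(1+\omega^2)\,S(P,Q).\label{eq:two}
\end{align}
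Neither inequality holds simultaneously with a smaller constant.
\end{theorem}

\begin{IEEEproof}
\emph{The bound \eqref{eq:one}.} Let $U\ge0$ be bounded, with independent copy $U'$, and
let $W$ be $U$ times an independent uniform sign. Then $A+B=\E[U\vee U'\,|\,U]$ and
$(A+B)^2=2(A^2+B^2)-W^2$. By Theorem~\ref{thm:var},
\begin{align}\label{eq:max}
\E\bigl[\E^2[U\vee U'\,|\,U]\bigr]\le\omega^2\,\E[U^2],
\end{align}
with equality for $U=|W_\star|$.

Now take $t=p/q$ and $U=(1-t)^+$ under $Q$, so that $\E[U]=\delta$ and
$\E[U^2]=d_2^2(P,Q)$. We have $0\le1-p/N=(H(t)-t)/H(t)\le H(t)-t$. If $t\le1$, then
\[
H(t)-t=U+\E[(U'-U)^+\,|\,U]=\E[U\vee U'\,|\,U].
\]
If $t>1$, then $H(t)-t\le H(1)-1=\delta=\E[U\vee U'\,|\,U]$. So \eqref{eq:one} follows
from \eqref{eq:race} and \eqref{eq:max}.

\emph{The bound \eqref{eq:two}.} Under the density $(p\vee q)/(1+\delta)$, let
\[
W=\frac{p-q}{p\vee q},\qquad G=\frac{q(1-p/N)^2+p(1-q/N)^2}{p\vee q}.
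\]
Then $W$ is bounded with zero mean, $S=(1+\delta)\E[W^2]$, and
$\bar M\le(1+\delta)\E[G]$. By \eqref{eq:E1}, it suffices to prove
\begin{align}\label{eq:goal}
\E[G-A^2-B^2]\le\set{E}(h).
\end{align}
Let $\sigma=\prob[W<0]$. Consider a point at which $t=p/q\le1$, and put $r=H(1)/H(t)$.
At that point,
\[
A=\frac{H(t)-1}{H(1)},\qquad B=1-t+A,\qquad G=(1-t+trA)^2+tr^2A^2 .
\]
From $H(1)-H(t)\le(1-t)\,Q[p<q]$, $Q[p<q]=\sigma H(1)$ and $H(t)\ge1$, we obtain
\begin{align}\label{eq:r}
r\le2-t,\qquad 1/r\ge1-(1-t)\sigma .
\end{align}
In particular $tr\le1$, and so
\begin{align}\label{eq:excess}
G-A^2-B^2\le\bigl(t(1+t)r^2-2\bigr)A^2 .
\end{align}
If $\sigma\le\frac34$, then $r^{-2}\ge(1+3t)^2/16\ge t(1+t)/2$, and $G\le A^2+B^2$ on
$\{W\le0\}$.

Interchanging $P$ and $Q$ negates $W$ and preserves $G$ and $A^2+B^2$. We may therefore
assume $\prob[W>0]\le\frac12$, and the preceding argument then gives $G\le A^2+B^2$ on
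$\{W\ge0\}$. This proves \eqref{eq:goal} when $\sigma\le\frac34$.

Let $\sigma>\frac34$. With $y=1-t$, the first bound in \eqref{eq:r} gives
\[
t(1+t)r^2-2\le y-3y^2-y^3+y^4\le y-3y^2\le\tfrac1{12}.
\]
In the quantile representation, \eqref{eq:excess} thus bounds the left side of
\eqref{eq:goal} by $\frac1{12}\int_0^\sigma A^2\dd s$. For almost every
$s\in(\frac12,\sigma)$ we have $h'\ge0$, hence $h\ge A\ge0$, and
\[
-\frac{\varphi'}{\varphi}\ge\frac2\omega\Bigl(\artanh x+\frac{x}{1-x^2}\Bigr)
\ge\frac{4x}{\omega\sqrt{1-x^2}} .
\]
Insert these bounds in \eqref{eq:E2}. Both $A$ and $(2s-1)^+$ are nonnegative and
nondecreasing, so Chebyshev's integral inequality gives
\[
\set{E}(h)\ge\frac8{\omega^2}\int_0^\sigma\bigl((2s-1)^+\bigr)^2A^2\dd s
\ge\frac8{\omega^2}\,\frac{(2\sigma-1)^3}{6\sigma}\int_0^\sigma A^2\dd s
\ge\frac1{6\omega^2}\int_0^\sigma A^2\dd s .
\]
Since $\omega^2<2$, \eqref{eq:goal} follows.

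\emph{Optimality.} If $\bar M\le CS$ holds simultaneously, Theorem~\ref{thm:tool} with
$c_1=c_2=1$, $k_-=k_+=C$ and $W=W_\star$ gives $C\ge\Lambda$. If $M\le Cd_2^2$ holds
simultaneously, it gives $\E[B^2]\le C\,\E[(W^-)^2]$ for every bounded $W$ with zero
mean. Let $U=|W_\star|$. According to an independent coin, let $W=-U$ with probability
$1-\tau$ and $W=(1-\tau)\E[U]/\tau$ with probability $\tau$. On the first event,
\[
B=U+A=U+(1-\tau)\,\E[(U'-U)^+\,|\,U]\ge(1-\tau)\,\E[U\vee U'\,|\,U].
\]
The equality case of \eqref{eq:max} now gives $C\ge(1-\tau)^2\omega^2$. Let $\tau\to0$.
\end{IEEEproof}

\begin{remark}
By \eqref{eq:two}, every bound $S\le\bar\kappa D_g$ obtained by functional domination
\cite[Theorem~1]{SV} has the simultaneous form $\bar M\le\Lambda\bar\kappa D_g$. The
case of relative entropy shows that no smaller factor than $\Lambda=1.2196\ldots$ works
for all $g$.
\end{remark}

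\subsection{Ratio to Total Variation Distance}

The counterpart of \cite[Corollary~1]{SV} is more elementary. Its lower bound uses a
family of measures from \cite[Proposition~6]{AS}.

\begin{theorem}\label{thm:tv}
The Poisson coupling satisfies $M(P,Q)\le\frac9{16}|P-Q|$ and
$\bar M(P,Q)\le\frac98|P-Q|$. On a finite alphabet with at least four letters, no
simultaneous coupling improves either constant.
\end{theorem}

\begin{IEEEproof}
With $U=(1-p/q)^+$ under $Q$, \eqref{eq:N} gives $1-p/N\le(U+\delta)/(1+\delta)$. Since
$\E[U^2]\le\E[U]=\delta$,
\[
M(P,Q)\le\frac{\delta(1+3\delta)}{(1+\delta)^2}\le\tfrac98\,\delta,
\]
where the last step is $(3\delta-1)^2\ge0$. Adding the bound for $M(Q,P)$ gives the
second inequality.

Conversely, take the four uniform distributions on the three-element subsets of four
letters. Their samples are never all equal, so at least three of the six pairs always
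disagree. Some pair $(P,Q)$ thus disagrees with probability at least $\frac12$, and
$|P-Q|=\frac23$. With probability $\frac13$, $X_Q$ lies outside the support of $P$. Given
the complementary event, the disagreement probability is at least $\frac14$. By Jensen's
inequality, $M(P,Q)\ge\frac13+\frac23\cdot\frac1{16}=\frac9{16}|P-Q|$, and the same holds
for $M(Q,P)$.
\end{IEEEproof}

\subsection{Dependence on the Alphabet Size}

\begin{theorem}
Let $C_n$ be the infimum of the constants $C$ for which some simultaneous coupling on
$n$ letters satisfies $\bar M(P,Q)\le C\,D(P\|Q)$ for all $P,Q$. As $n\to\infty$,
\[
C_n=1+\omega^2-\Theta(n^{-2}).
\]
\end{theorem}

\begin{IEEEproof}
Let $h$ be the piecewise linear interpolant of $\varphi$ at the multiples of $1/n$. By
\eqref{eq:E2} and then \eqref{eq:E1},
\[
\set{E}(h)=\set{E}(h-\varphi)\le\tfrac{\omega^2}2\int_0^1(h'-\varphi')^2\dd s=O(n^{-2}).
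\]
Theorem~\ref{thm:tool} applies to $W=-h'$ and gives
$C_n/2\ge\Lambda-\set{E}(h)/\E[W^2]$. Since $\E[W^2]\to\E[W_\star^2]>0$, the lower bound
on $C_n$ follows.

For the upper bound, let $W$ have zero mean and take at most $n$ values. Then $h$ has at
most $n$ linear pieces, on each of which $g=h'\varphi-h\varphi'$ has derivative
$-h\varphi''$. On $[\frac14,\frac34]$, concavity gives $h\ge\frac14\max h$, and
$-\varphi''\ge8/\omega^2>4$, so $g'\ge\max h$. A piece that meets $[\frac14,\frac34]$ in
length $l$ thus contributes at least $(\max h)^2l^3/12$ to $\int g^2$. These lengths add
up to $\frac12$, so their cubes add up to at least $1/(8n^2)$. By \eqref{eq:E2},
\[
\set{E}(h)\ge\frac{\omega^2-1}{2}\int_0^1g^2\dd s\ge\frac{\omega^2-1}{192\,n^2}\,(\max h)^2 .
\]
Now \eqref{eq:E1} gives
$\frac{\omega^2-1}2\E[W^2]\le\set{E}(h)+4(\max h)^2=O(n^2)\,\set{E}(h)$. Hence
$\E[A^2+B^2]\le(\Lambda-c_0n^{-2})\E[W^2]$ for an absolute constant $c_0>0$. On $n$
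letters, the variable $W$ in the proof of Lemma~\ref{lem:global} takes at most $n$
values. That proof and \eqref{eq:taylor} yield $C_n\le2\Lambda-2c_0n^{-2}$.
\end{IEEEproof}

\section{Product Spaces}

Marton's cost is useful for concentration of measure because its entropy bound does not
depend on the dimension. Her coordinatewise argument \cite{Marton} carries over to the
simultaneous setting. Let $\set{A}$ be finite, and take $m$ independent Poisson couplings
on $\set{A}$. For each $P$ on $\set{A}^m$, generate $X_P\sim P$ one coordinate at a time,
applying the $i$th coupling to the conditional law under $P$ of coordinate $i$ given the
coordinates already generated.

\begin{theorem}
Let $(c_1,c_2)\in\set{R}$. For all $P,Q$ on $\set{A}^m$ and every product probability
measure $R$ on $\set{A}^m$, the vectors $X=X_P$ and $Y=X_Q$ satisfy
\begin{align}\label{eq:prod}
\sum_{i=1}^m\E\Bigl[c_1\prob^2[X_i\ne Y_i\,|\,Y]+c_2\prob^2[X_i\ne Y_i\,|\,X]\Bigr]
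\le2\Bigl(\sqrt{D(P\|R)}+\sqrt{D(Q\|R)}\Bigr)^2 .
\end{align}
\end{theorem}

\begin{IEEEproof}
We may assume $P,Q\ll R$. First let $m=1$, and denote the left side of \eqref{eq:prod}
by $K$. The function $\psi(\lambda)=D(\lambda P+(1-\lambda)Q\|R)$ is continuous and
nonnegative on $[0,1]$, and $\psi''(\lambda)=L_\lambda\ge K$ on $(0,1)$ by
Lemma~\ref{lem:global}. For $\alpha\in(0,1)$ it follows that
$(1-\alpha)\psi(1)+\alpha\psi(0)\ge\frac12\alpha(1-\alpha)K$, that is,
\begin{align}\label{eq:single}
c_1M(P,Q)+c_2M(Q,P)\le\frac2\alpha D(P\|R)+\frac2{1-\alpha}D(Q\|R).
\end{align}

For general $m$, let $P_i=P(\cdot\,|X^{i-1})$ and $Q_i=Q(\cdot\,|Y^{i-1})$ be the laws
used at step $i$. The event $\{Y=y\}$ is an intersection of $m$ events, each determined
by a different Poisson process, while $X^{i-1}$ is determined by the first $i-1$
processes. Therefore
$\prob[X_i\ne Y_i\,|\,Y,X^{i-1}]=\prob[X_i\ne Y_i\,|\,Y^i,X^{i-1}]$, and Jensen's
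inequality gives
\[
\E\bigl[\prob^2[X_i\ne Y_i\,|\,Y]\bigr]\le\E[M(P_i,Q_i)].
\]
The same holds with the roles of $X$ and $Y$ interchanged. Apply \eqref{eq:single} to
$P_i$, $Q_i$ and the $i$th factor of $R$, take expectations, and sum over $i$. By the
chain rule, the left side of \eqref{eq:prod} is at most
$\frac2\alpha D(P\|R)+\frac2{1-\alpha}D(Q\|R)$. The infimum over $\alpha$ is the right
side of \eqref{eq:prod}.
\end{IEEEproof}

\begin{remark}
Each sample in \eqref{eq:prod} is generated without knowledge of the other measure or
of $R$. With $m=1$ and $R=Q$, Theorem~\ref{thm:samson} shows that no other simultaneous
coupling can achieve weights outside $\set{R}$ on all finite alphabets.
\end{remark}

\begin{thebibliography}{99}
\bibitem{SV} I. Sason and S. Verd\'u, ``$f$-divergence inequalities via functional
domination,'' in \emph{Proc. Int. Conf. on the Science of Electrical Engineering
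(ICSEE)}, 2016.
\bibitem{SVfull} I. Sason and S. Verd\'u, ``$f$-divergence inequalities,''
\emph{IEEE Trans. Inf. Theory}, vol.~62, pp.~5973--6006, 2016.
\bibitem{Marton} K. Marton, ``A measure concentration inequality for contracting Markov
chains,'' \emph{Geom. Funct. Anal.}, vol.~6, pp.~556--571, 1996.
\bibitem{Samson} P.-M. Samson, ``Concentration of measure inequalities for Markov chains
and $\Phi$-mixing processes,'' \emph{Ann. Probab.}, vol.~28, pp.~416--461, 2000.
\bibitem{KT} J. Kleinberg and \'E. Tardos, ``Approximation algorithms for classification
problems with pairwise relationships: metric labeling and Markov random fields,''
\emph{J. ACM}, vol.~49, pp.~616--639, 2002.
\bibitem{Hol} T. Holenstein, ``Parallel repetition: simplification and the no-signaling
case,'' \emph{Theory Comput.}, vol.~5, pp.~141--172, 2009.
\bibitem{AS} O. Angel and Y. Spinka, ``Pairwise optimal coupling of multiple random
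variables,'' arXiv:1903.00632, version of March 2019.
\bibitem{BGH} M. Bavarian, B. Ghazi, E. Haramaty, P. Kamath, R. L. Rivest and M. Sudan,
``Optimality of correlated sampling strategies,'' \emph{Theory Comput.}, vol.~16, 2020;
arXiv:1612.01041.
\bibitem{LA} C. T. Li and V. Anantharam, ``Pairwise multi-marginal optimal transport and
embedding for earth mover's distance,'' arXiv:1908.01388, 2019.
\bibitem{MJ} R. Moulton and Y. Jiang, ``Maximally consistent sampling and the Jaccard
index of probability distributions,'' arXiv:1809.04052, 2018.
\bibitem{LM} G. Lawlor and F. Morgan, ``Paired calibrations applied to soap films,
immiscible fluids, and surfaces or networks minimizing other norms,''
\emph{Pacific J. Math.}, vol.~166, pp.~55--83, 1994.
\bibitem{LEG} C. T. Li and A. El Gamal, ``Strong functional representation lemma and
applications to coding theorems,'' \emph{IEEE Trans. Inf. Theory}, vol.~64,
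pp.~6967--6978, 2018.
\bibitem{DMS} M. Daliri, C. Musco and A. T. Suresh, ``Coupling without communication and
drafter-invariant speculative decoding,'' arXiv:2408.07978, 2024.
\end{thebibliography}
\end{document}
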